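# Limits of Thresholded Generalized Ridge Estimators in High-Dimensional Generalized Linear Models with Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** A generalized ridge estimator has one penalty for each eigenvector of the information matrix. Thresholding it has been proposed as a way to select variables without a uniform signal strength assumption. We ask when some choice of penalties and threshold, even one that uses the true coefficients, gives the correct signs. The design has independent standard normal entries, and the working weights and responses are rotation invariant. The sample size $n$, the dimension $p>n$ and the number $q$ of nonzero coefficients grow proportionally. For signals of unequal strength, we prove a lower bound on $n$ that holds in every generalized linear model. For linear regression, and for logistic regression fitted by scoring from zero, we find the exact boundary of the region where a correct choice exists for all signal strengths. If $q/p$ is then sent to zero, this boundary is $n\sim4q\log(p/q)$, twice the sample size needed by noiseless basis pursuit. Equal strengths need only $2q\log(p/q)$ in the noiseless linear model. The constant 4 remains when signs are ignored and $O(q)$ false selections are allowed.

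***Keywords*:** generalized linear model, generalized ridge estimator, variable selection, lower bound, phase transition

**MSC:** 62J07, 62J12, 60D05

## 1. Introduction

Ridge regression was introduced in [1], together with a generalized form that shrinks each principal direction by its own amount. Neither estimator is sparse, but both can select variables after thresholding. For linear models with $p>n$, [2] analyzed thresholded ridge regression as an estimator of the projection of $\beta$ onto the row space of the design. Fang and Nie [3] proposed thresholding the generalized ridge estimator in generalized linear models, with the aim of selecting the variables of $\beta$ itself without a uniform signal strength assumption. Their Assumption 5 requires a nonsingular information matrix, so it cannot hold when $p>n$. This leaves open what the method can achieve in that regime with the best possible penalties.

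Several related questions have been answered. [4] proved screening properties of the ridgeless estimator. The work closest to ours, [5], found the limiting true and false discovery proportions of thresholded bridge estimators, including ordinary ridge, in Gaussian linear models with one penalty parameter. [6, 7] proved lower bounds for rotation invariant algorithms with sparse targets. These results do not cover arbitrary tuning of a generalized ridge estimator. It has $n$ effective parameters, and a rule that chooses them by inspecting the coordinates is not rotation invariant.

For the Lasso, it is standard to ask whether the true signs occur anywhere on the solution path [8], or after thresholding [9]. For noiseless basis pursuit, recovery is governed by the Donoho–Tanner curve [10, 11], which does not depend on the sizes of the nonzero coefficients. We ask the corresponding question for the whole generalized ridge family under an independent Gaussian design. To our knowledge, it has not been studied before.

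The contribution has two parts. First, we give an exact asymptotic criterion for the family to contain an estimator with the correct signs. Second, we show that unequal signal strengths have a cost that no tuning removes. In linear and logistic regression we determine the worst-case boundary exactly. For small $q/p$, it agrees to first order with the boundary for a response that is pure noise.

The problem concerns the intersection of two convex cones. The approximate kinematic formula of [11] does not apply directly, because our random cone is correlated with $\beta$. We construct nearly common points by an iteration of the orthogonal message passing type [12, 13], analyzed by conditioning as in [14]. The use of such an iteration as a proof device follows [15]. A spreading argument in the style of [16] then gives exact statements.

Section 2 contains the setting and the results, and Section 3 evaluates them in two models. All proofs are in the Appendix.

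## 2. Methodology and theoretical results

Let $X$ be the $n\times p$ design and $Y$ the response. Let $\beta$ be a deterministic vector whose support $S$ has size $q$. A step of the scoring iteration solves $X^\top WX\hat\beta=X^\top WZ$, where $W$ is a positive diagonal weight matrix and $Z$ is the working response.

Let the orthogonal matrix $Q$ diagonalize $X^\top WX$, and let $v_1,\dots,v_n$ be its columns with positive eigenvalues $d_1,\dots,d_n$. For $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ with positive entries, the estimator of [3] is

$$\hat\beta^\Lambda=(X^\top WX+Q\Lambda Q^\top)^{-1}X^\top WX\hat\beta=\sum_{k=1}^n\frac{\zeta_k}{d_k+\lambda_k}\,v_k,\qquad \zeta_k=v_k^\top X^\top WZ. \tag{1}$$

We orient $v_k$ so that $\zeta_k\ge0$. The thresholded estimator has coordinates $\tilde\beta_j^{\Lambda,a}=\hat\beta_j^\Lambda\,1\{|\hat\beta_j^\Lambda|>a\}$. We study the event

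$$\mathcal E=\{\text{there are }\Lambda\text{ and }a>0\text{ with }\operatorname{sign}(\tilde\beta^{\Lambda,a})=\operatorname{sign}(\beta)\},$$

where $\operatorname{sign}(0)=0$. If $P(\mathcal E)\to0$, every tuning rule fails.

**Assumption 1.** The entries of $X$ are independent $N(0,1)$ variables. The law of $Y$ given $X$ depends only on $X\beta$. As $p\to\infty$, $n/p\to\delta\in(0,1)$ and $q/p\to\rho\in(0,1)$.

**Assumption 2.** $W$ and $Z$ are functions of $(XX^\top,X\beta,Y)$. We have $v_k=d_k^{-1/2}X^\top W^{1/2}u_k$, where the eigenbasis $u_1,\dots,u_n$ of $W^{1/2}XX^\top W^{1/2}$ is chosen as a function of the same arguments.

The second part of Assumption 2 only specifies how ties are broken. The first part allows any link function. It covers scoring iterations started at zero, weights evaluated at an ordinary ridge fit, and weights evaluated at the true parameter.

### 2.1 *Phase transition for the generalized ridge family*

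Put $e=\beta/\|\beta\|$ and $m_k=v_k^\top e$. Throughout, $G$ is a standard normal variable, and the expectations in (2) and (3) are over $G$ only.

**Assumption 3.** With probability tending to one, all $\zeta_k$ are positive. For every real $s$, the following nonrandom limits exist, the first in probability:

$$D_1(s)=1+s^2-\lim\frac1p\sum_{k=1}^nE(s\sqrt p\,m_k+G)_+^2, \tag{2}$$

$$D_2(s)=\lim\,\min_{a\ge0}\Big\{\frac1p\sum_{j\in S}E(a+s\sqrt p\,|e_j|+G)_+^2+\Big(1-\frac qp\Big)E(|G|-a)_+^2\Big\}. \tag{3}$$

Define

$$\omega_i(c)=\inf_s\big\{\sqrt{D_i(s)}-sc\big\},\qquad \Phi=\max_c\big\{c^2+\omega_1(c)^2+\omega_2(c)^2\big\}, \tag{4}$$

where the maximum is over those $c$ for which both infima are finite.

**Theorem 1** Under Assumptions 1–3, $P(\mathcal E)\to1$ if $\Phi<1$, and $P(\mathcal E)\to0$ if $\Phi>1$.

The model and the fitting procedure enter only through $D_1$. The function $D_2$ records the sparsity and the relative signal strengths.

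### 2.2 *The cost of unequal signal strengths*

We measure the uniformity of the signal by

$$\chi=\limsup\frac{\|\beta\|_1}{\sqrt q\,\|\beta\|}\in[0,1].$$

Equal strengths give $\chi=1$. If a fraction $\kappa$ of the nonzero coefficients are $1/\kappa$ times as large as the others, then $\chi\le2\sqrt\kappa$. Thus $\chi$ can be made arbitrarily small with two strengths whose ratio does not depend on $p$. Let

$$\psi(\rho)=\min_{a\ge0}\big\{\rho E(a+G)_+^2+(1-\rho)E(|G|-a)_+^2\big\}\in(0,1). \tag{5}$$

For comparison, let $\psi_0$ be given by (5) with $E(a+G)_+^2$ replaced by $1+a^2$. Noiseless basis pursuit succeeds with probability tending to one if $\delta>\psi_0(\rho)$, and to zero if $\delta<\psi_0(\rho)$. Also $\psi_0(\rho)\sim2\rho\log(1/\rho)$ as $\rho\to0$ [10, 11].

Since $E(a+G)_+^2=1+a^2-\frac12E(|G|-a)_+^2$, we have $\psi(\rho)=(1-\rho/2)\,\psi_0\big(\rho/(1-\rho/2)\big)$ for $\rho<2/3$. Hence $\psi(\rho)\sim2\rho\log(1/\rho)$ as well.

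**Theorem 2** Let $\bar\Delta(\delta)=\max_{s\ge0}\{\delta E(s+G)_+^2-s^2\}$. Under Assumptions 1 and 2, $P(\mathcal E)\to0$ whenever

$$\psi(\rho)>\bar\Delta(\delta)+\frac{2\chi}{\sqrt{1-\delta}}.$$

Moreover,

$$\frac\delta2\le\bar\Delta(\delta)\le\frac\delta2+\frac{\delta^2}{2\pi(1-\delta)}. \tag{6}$$

Theorem 2 holds for every generalized linear model. The exact boundary can be found under one more assumption, which Section 3 verifies for linear and logistic regression.

**Assumption 4.** $W$ is a multiple of the identity, and $Z$ is a positive multiple of $(z(Y_i))_{i\le n}$ for a fixed function $z$. The pairs $((Xe)_i,Y_i)$ are independent, with a common law that does not depend on $p$. Finally, $Ez(Y_i)^2=1$ and $r=E\{(Xe)_i\,z(Y_i)\}\ge0$.

Let $d$ follow the Marchenko–Pastur law that is the limiting spectral distribution of $XX^\top/p$. For $|t|\le1$, put

$$H(t)=\frac12+\frac{\arcsin t+t\sqrt{1-t^2}}{\pi},\qquad \bar H(t)=E\,H\Big(\frac{tr\sqrt d}{\sqrt{r^2d+1-r^2}}\Big),$$

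and define

$$\Delta=\max_{s\ge0}\Big\{\delta(1+s^2)\,\bar H\Big(\frac s{\sqrt{1+s^2}}\Big)-s^2\Big\}. \tag{7}$$

**Theorem 3** Under Assumptions 1, 2 and 4, $\delta/2\le\Delta\le\bar\Delta(\delta)$, and the following statements hold.

(i) If $\psi(\rho)<\Delta$, then $P(\mathcal E)\to1$ whatever the signal strengths.

(ii) If $\psi(\rho)>\Delta+2\chi/\sqrt{1-\delta}$, then $P(\mathcal E)\to0$.

(iii) If $\delta\bar H(1)<\psi(\rho)/(1+\psi(\rho))$, then $P(\mathcal E)\to0$ whatever the signal strengths.

(iv) If the nonzero $|\beta_j|$ are equal, $\rho\le1/2$ and $\delta\bar H(1)>\rho\big(\sqrt{2\log(1/\rho)}+\sqrt{3/2}\big)^2$, then $P(\mathcal E)\to1$.

By (i) and (ii), $\psi(\rho)=\Delta$ is the exact boundary when the signal strengths are unrestricted.

To see the effect of the strengths, write $\delta=\gamma\rho\log(1/\rho)$ and let $\rho\to0$ after $p\to\infty$. Then $\Delta\sim\delta/2$ and $\bar H(1)\to H(r)$. Table 1 gives the resulting critical values of $\gamma$.

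**Table 1.** Critical value of $n/\{q\log(p/q)\}$ for small $q/p$

| Method | Equal strengths | Least favorable strengths |
|---|---|---|
| Best thresholded generalized ridge estimator, under Assumptions 1, 2 and 4 | $2/H(r)$ | $4$ |
| The same, in the noiseless linear model ($r=1$) | $2$ | $4$ |
| The same, with $Y$ independent of $X$ ($r=0$) | $4$ | $4$ |
| Noiseless basis pursuit [10] | $2$ | $2$ |

The constant 4 does not come from requiring correct signs or excluding all false selections.

**Theorem 4** For all $\gamma,L,\varepsilon>0$ there is $\rho_0>0$ with the following property. Suppose that Assumptions 1 and 2 hold with $\rho<\rho_0$ and $\delta=\gamma\rho\log(1/\rho)$. Then, with probability tending to one, every $\tilde\beta^{\Lambda,a}$ that selects at most $Lq$ variables selects at most

$$\Big(\frac\gamma4+\chi\sqrt{2\gamma}+\varepsilon\Big)q$$

variables of $S$.

**Remark 1** The positive parts of Theorems 1 and 3 show that the lower bounds cannot be improved over the class of all tunings. They do not provide a selection procedure, since the successful $\Lambda$ may depend on $\beta$.

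Rotation invariant tuning does much worse, for the reason exploited in [6, 7]. Suppose $\Lambda$ is a function of $(XX^\top,Y)$. Then $\hat\beta^\Lambda/\|\hat\beta^\Lambda\|=te+\sqrt{1-t^2}\,U$, where $t^2\le\delta+o_P(1)$ and $U$ is uniform on the unit sphere of $e^\perp$. The largest absolute coordinate outside $S$ has order $\sqrt{\log p/p}$, while the smallest one in $S$ is at most $q^{-1/2}$. Such rules therefore fail for all $\delta,\rho\in(0,1)$.

## 3. Examples

We evaluate the results for the two response models simulated in [3], with the design of Assumption 1 and with $\|\beta\|$ fixed. The decimals are rounded values of the formulas, not simulation results.

**Example 1.** Let $Y=X\beta+\sigma\epsilon$ with independent standard normal errors and fixed $\sigma\ge0$. Then $W$ is scalar, $Z=Y$, and Assumption 4 holds with $r=\|\beta\|/\sqrt{\|\beta\|^2+\sigma^2}$.

Take $\sigma=0$ and $p=2n$. Then $\Delta\approx0.285$, and $\psi(\rho)=\Delta$ at $\rho\approx0.082$, whereas $\psi_0(\rho)=1/2$ at $\rho\approx0.193$. Between these two values there are signals with two strengths that basis pursuit recovers exactly, while no thresholded generalized ridge estimator has the correct signs. Both statements hold with probability tending to one.

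**Example 2.** Consider logistic regression with the scoring iteration started at zero. Since $X$ has rank $n$, each step gives $X\hat\beta=Z$. If the current linear predictors are $t(2Y_i-1)$ with $t\ge0$, then $W$ is scalar and $Z_i=(t+1+e^{-t})(2Y_i-1)$.

By induction, Assumption 4 holds after any number of steps, with $r=E\{G\tanh(\|\beta\|G/2)\}$. As $\|\beta\|$ increases from zero to infinity, the constant $2/H(r)$ for equal strengths falls from 4 to about 2.11. The constant for the least favorable strengths stays at 4.

## Appendix

We write "w.h.p." for "with probability tending to one". We use Gaussian and spherical concentration for Lipschitz functions, and Sudakov's inequality; see [17]. For a closed convex cone $C$, $\Pi_C$ is the projection onto $C$, $C^\circ$ is the polar cone, and $C^*=-C^\circ$.

**Reduction to two cones.** By changing the signs of columns of $X$, assume $\beta\ge0$. Put $f=q^{-1/2}1_S$, so that $\chi=\limsup\langle e,f\rangle$, and let

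$$A=\Big\{\sum_{k\le n}t_kv_k:t_k\ge0\Big\},\qquad B=\{x:x_j\ge|x_i|\text{ for all }j\in S,\ i\notin S\}.$$

Then

$$\mathcal E\ \Rightarrow\ A\cap B\ne\{0\},\qquad\qquad \min_k\zeta_k>0\ \text{ and }\ A^\circ\cap B^*=\{0\}\ \Rightarrow\ \mathcal E. \tag{8}$$

The first implication follows from (1). For the second, the separation theorem shows that the relative interior of $A$ meets the interior of $B$. A small positive multiple of a common point has the form (1), and a suitable threshold gives it the correct signs.

Both $e$ and $f$ belong to $B\cap B^*$. Every $w\in B^*$ satisfies $w_S\ge0$ and $\|w_{S^c}\|_1\le\sum_{j\in S}w_j$. Together with the definition of $B$, this gives

$$\langle e,x\rangle\ge0,\qquad \|x\|_1\le2pq^{-1/2}\langle f,x\rangle\qquad\text{for }x\in B\cup B^*. \tag{9}$$

Let $O$ be independent of the data and uniform on the orthogonal matrices that fix $e$. Replacing $X$ by $XO^\top$ preserves the law of $(X,Y)$. By Assumption 2, it replaces $A$ by $OA$ and leaves $m=(m_k)$ unchanged. Also $\|m\|^2\to\delta$ in probability, because $\|m\|$ is the length of the projection of $e$ onto the row space of $X$.

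We condition on $A$, pass to almost surely convergent subsequences, and use dominated convergence. It then suffices to study $OA$ for deterministic cones $A$ with $\|m\|^2\to\delta$. We may always pass to further subsequences.

**Planar sets associated with a cone.** Let $g\sim N(0,I_p/p)$. For a sequence of closed convex cones $C$, define

$$h_C(s,\tau)=\lim\big\{E\|\Pi_C(se+\tau g)\|^2\big\}^{1/2}.$$

The expectation has gradient $2\big(E\langle\Pi_C(se+\tau g),e\rangle,\ E\langle\Pi_C(se+\tau g),g\rangle\big)$, which is Lipschitz uniformly in $p$. Along a subsequence, therefore, the limit exists, $h_C^2$ is continuously differentiable, and the gradients converge. By concentration, $h_C$ is also the locally uniform limit in probability of

$$\|\Pi_C(se+\tau g)\|=\max\{\langle x,se+\tau g\rangle:x\in C,\ \|x\|\le1\}.$$

Thus $h_C$ is the support function of a compact convex subset $K_C$ of the unit disc. This set contains the origin and is symmetric about the first axis. Its upper boundary is

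$$\omega_C(c)=\inf_s\{h_C(s,1)-sc\},$$

which is concave and continuous on an interval with right endpoint $c_C=h_C(1,0)$. Put $\alpha_C(s)=\lim E\langle\Pi_C(se+g),g\rangle$. Moreau's decomposition and the Cauchy–Schwarz inequality give

$$h_C^2+h_{C^\circ}^2=s^2+\tau^2,\qquad \alpha_C+\alpha_{C^\circ}=1,\qquad \alpha_C(s)\le h_C(s,1). \tag{10}$$

For two cones, let

$$\Phi(C,C')=\max\{c^2+u^2+u'^2:(c,u)\in K_C,\ (c,u')\in K_{C'}\}.$$

By compactness, $\Phi$ is upper semicontinuous in $(K_C,K_{C'})$ for the Hausdorff distance. It is also lower semicontinuous when the common range of $c$ has positive length. Indeed, the maximum can then be approached at interior values of $c$, where the upper boundaries converge.

For our cones, $\|\Pi_Ax\|^2=\sum_k\langle x,v_k\rangle_+^2$, so $h_{A^\circ}(s,1)^2=D_1(s)$. Also

$$\|\Pi_{B^*}x\|^2=\operatorname{dist}(-x,B)^2=\min_{a\ge0}\Big\{\sum_{j\in S}(a/\sqrt p+x_j)_+^2+\sum_{i\notin S}(|x_i|-a/\sqrt p)_+^2\Big\}.$$

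The square root of the expression in braces is 1-Lipschitz in $x$ and in $a$, and is at least $a\sqrt{q/p}-\|x\|$. Concentration therefore allows the minimum and the expectation to be interchanged in the limit. Hence $h_{B^*}(s,1)^2=D_2(s)$, and the quantity in (4) is $\Phi(A^\circ,B^*)$.

We will use the values
$$h_{B^*}(0,1)^2=\psi(\rho),\quad h_B(0,1)^2=1-\psi(\rho),\quad c_B=c_{B^*}=1,\quad c_{A^\circ}^2\ge1-\lim\|m\|^2.$$
At least half of the $|m_k|$ are at most $\sqrt{2/n}$. Gaussian integration by parts thus gives

$$\alpha_A(s)=\lim\frac1p\sum_{k\le n}P(s\sqrt p\,m_k+G>0)\in(0,1)\quad\text{for all }s. \tag{11}$$

**Lemma 1** If $\Phi(C,C')<1$, then $\Phi(C^\circ,C'^*)\ge1$.

**Proof** Choose deterministic unit vectors $\bar g\perp e$ with the following property. For each of the four cones, the image of its intersection with the unit ball under $x\mapsto(\langle x,e\rangle,\langle x,\bar g\rangle)$ converges to its set $K$. Typical values of the normalized projection of $g$ onto $e^\perp$ have this property.

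Let $M=\{e,\bar g\}^\perp$, and define convex cones in $\mathbb R^3$ by

$$\mathcal C=\{(c,u,u'):ce+u\bar g+z\in C\text{ for some }z\in M,\ \|z\|\le u'\},$$

$$\mathcal C'=\{(c,u,u'):ce+u'\bar g+z\in C'\text{ for some }z\in M,\ \|z\|\le u\}.$$

A common unit vector for infinitely many $p$ would give $\Phi(C,C')\ge1$. So for large $p$ these cones meet only at the origin. The origin is not in the relative interior of $\mathcal C$, which contains $(0,0,1)$ but not $(0,0,-1)$. Hence some unit vector $(c,t,t')$ has nonpositive inner product with all of $\mathcal C$ and nonnegative inner product with all of $\mathcal C'$.

Since $(0,0,1)\in\mathcal C$ and $(0,1,0)\in\mathcal C'$, we have $t'\le0\le t$. Moreover,

$$\langle ce+t\bar g,x\rangle\le|t'|\,\|\Pi_Mx\|\quad(x\in C),\qquad \langle ce+t'\bar g,x\rangle\ge-t\,\|\Pi_Mx\|\quad(x\in C').$$

The minimax theorem gives $z,z'\in M$ with $\|z\|\le|t'|$ and $\|z'\|\le t$ such that $ce+t\bar g+z\in C^\circ$ and $ce+t'\bar g+z'\in C'^*$. Both vectors lie in the unit ball, and $c^2+t^2+t'^2=1$. Taking a limit point proves the claim. □

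**Lemma 2** Suppose that $0<\alpha_{C_1}(s)<1$ for all $s$, that $h_{C_2}(0,1)<1$, that $c_{C_1},c_{C_2}>0$, and that $\langle e,x\rangle\ge0$ on $C_2$. If $\Phi(C_1,C_2)\ge1$, then

$$\min\{\operatorname{dist}(x,OC_1):x\in C_2,\ \|x\|=1\}=o_P(1).$$

**Proof** In this proof the subscript $i$ refers to $C_i$. The function $F(c)=c^2+\omega_1(c)^2+\omega_2(c)^2$ is continuous on $[0,\bar c]$, where $\bar c=\min(c_1,c_2)$. Let $c$ be the largest point at which $F\ge1$.

*Step 1: the case $c=\bar c$.* Suppose $c=c_1$; the argument for $c=c_2$ is symmetric. Since $\|\Pi_1(x+g)\|\le\|\Pi_1x+g\|$, we have $h_1(s,1)^2\le s^2c^2+1$ for $s\ge0$. Letting $s\to\infty$ gives $\omega_1(c)=0$.

Therefore $(c,\sqrt{1-c^2})\in K_2$. By (10), $ce+\sqrt{1-c^2}\,g$ is within $o_P(1)$ of $C_2$. The unit vector $O\Pi_1e/\|\Pi_1e\|\in OC_1$ can be coupled with this vector up to $o_P(1)$, which proves the claim.

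*Step 2: parameters when $c<\bar c$.* Now $F(c)=1$, and $F<1$ to the right of $c$. Write $\omega_i=\omega_i(c)$.

The right derivatives $\omega_i'(c+)$ are finite. This is clear for $c>0$. For $c=0$, both $\omega_i\le h_i(0,1)$ are less than one, since $h_1(0,1)^2=\alpha_1(0)$. As $F(0)=1$, both are positive, and an infinite right derivative would make $F$ increase.

Put $s_i=-\omega_i'(c+)$, $N_i=h_i(s_i,1)=s_ic+\omega_i$ and $\alpha_i=\alpha_i(s_i)$. Then

$$N_1\omega_1+N_2\omega_2=F(c)-\tfrac c2F'(c+)\ge1. \tag{12}$$

Whenever $N_i>0$, $h_i$ is differentiable at $(s_i,1)$. Its gradient there is the support point $(c,\omega_i)$, so $\alpha_i=N_i\omega_i$. By (10), $N_1\ge\alpha_1>0$. By (12), $N_2\omega_2\ge1-\alpha_1>0$. Thus all $N_i$ and $\omega_i$ are positive, and $\alpha_1+\alpha_2\ge1$.

*Step 3: two maps.* Define

$$x_i(g)=\frac{\Pi_i(s_ie+g)}{N_i}\in C_i,\qquad \varphi_1(g)=\frac{x_1(g)-ce-\omega_1g}{\omega_2},\qquad \varphi_2(g)=\frac{x_2(g)-ce-\omega_2g}{\omega_1}.$$

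The expectations of $\|x_i\|^2$, $\langle x_i,e\rangle$ and $\langle x_i,g\rangle$ tend to $1$, $c$ and $\omega_i$. Since $F(c)=1$, those of $\|\varphi_i\|^2$, $\langle\varphi_i,e\rangle$ and $\langle\varphi_i,g\rangle$ tend to $1$, $0$ and $0$.

Almost everywhere, the Jacobian $J_i$ of $\Pi_i$ at $s_ie+g$ is symmetric with eigenvalues in $[0,1]$. Integration by parts gives $p^{-1}E\operatorname{tr}J_i\to\alpha_i$. Using $\operatorname{tr}J_i^2\le\operatorname{tr}J_i$ and $\alpha_i=N_i\omega_i$, we obtain $\limsup p^{-1}E\|\nabla\varphi_i\|_F^2\le L_i$, where

$$L_1=\frac{\omega_1^2}{\omega_2^2}\,\frac{1-\alpha_1}{\alpha_1},\qquad L_2=\frac{\omega_2^2}{\omega_1^2}\,\frac{1-\alpha_2}{\alpha_2}.$$

The inequality $\alpha_1+\alpha_2\ge1$ gives $L_1L_2\le1$.

Fix $\varepsilon\in(0,1)$ and a deterministic unit vector $z_0$ orthogonal to $e$ and $E\varphi_1(g)$. The map $\tilde\varphi_1=\sqrt{1-\varepsilon}\,\varphi_1+\sqrt\varepsilon\,z_0$ has the same three limiting expectations, with $L_1$ replaced by $(1-\varepsilon)L_1$.

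Let $(\varphi,L)$ be $(\tilde\varphi_1,(1-\varepsilon)L_1)$ or $(\varphi_2,L_2)$. Let $\Gamma$ have a fixed number of independent copies of $g$ as columns. Then, uniformly over unit vectors $y,y'$,

$$\begin{gathered}\|\varphi(\Gamma y)\|=1+o_P(1),\qquad \langle\varphi(\Gamma y),e\rangle=o_P(1),\qquad \langle\varphi(\Gamma y),\Gamma y'\rangle=o_P(1),\\ \|\varphi(\Gamma y)-\varphi(\Gamma y')\|^2\le L\|\Gamma y-\Gamma y'\|^2+o_P(1).\end{gathered} \tag{13}$$

To see the last bound, put $t=\langle y,y'\rangle$, and let $a_k$ be the squared $L^2$ norm of the Hermite component of $\varphi$ of degree $k$. The left side has expectation

$$2\sum_ka_k(1-t^k)\le2(1-t)\sum_kka_k=\|y-y'\|^2\,p^{-1}E\|\nabla\varphi\|_F^2.$$

Concentration now gives all of (13) for fixed $y,y'$. A finite net gives uniformity, because $\varphi$ is uniformly Lipschitz and $\Gamma^\top\Gamma\to I$ in probability.

*Step 4: iteration.* Let $g_1=\xi_0$ be a copy of $g$ independent of $O$. For $k=1,\dots,R$, with $R$ fixed, put

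$$g_k'=O\tilde\varphi_1(g_k),\qquad g_{k+1}=O^\top\varphi_2(g_k').$$

We reveal $O$ along an orthonormal sequence $e,b_1,b_2,\dots$, with each choice depending only on the past:

- At step $2k-1$, choose $b_{2k-1}$ so that $\tilde\varphi_1(g_k)\in\operatorname{span}(e,b_1,\dots,b_{2k-1})$, and reveal $Ob_{2k-1}$.
- At step $2k$, choose the image $Ob_{2k}$ so that $\varphi_2(g_k')\in\operatorname{span}(e,Ob_1,\dots,Ob_{2k})$, and reveal $b_{2k}$.

Given the past, each revealed vector is uniform on the unit sphere of a subspace of bounded codimension. Hence there are independent copies $\xi_k,\xi_k'$ of $g$ with $Ob_{2k-1}=\xi_k'+o_P(1)$ and $b_{2k}=\xi_k+o_P(1)$ in norm. Let $\Gamma=(\xi_0,\dots,\xi_R)$ and $\Gamma'=(\xi_1',\dots,\xi_R')$.

Suppose that $g_k=\Gamma y+o_P(1)$ for a random unit vector $y$, as holds for $k=1$. By (13), the coefficients of $\tilde\varphi_1(g_k)$ on $e$ and on the even-indexed $b_j$ are $o_P(1)$, and its norm tends to one. Hence $g_k'=\Gamma'y'+o_P(1)$ for a random unit vector $y'$. The same argument in the other direction gives the representation for $g_{k+1}$.

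Thus (13) applies to all iterates. Since $(1-\varepsilon)L_1L_2\le1-\varepsilon$,

$$\|g_{R+1}-g_R\|^2\le4(1-\varepsilon)^{R-1}+o_P(1).$$

Finally,

$$x_2(g_R')-Ox_1(g_R)=\omega_1O(g_{R+1}-g_R)+\omega_2O\{\tilde\varphi_1(g_R)-\varphi_1(g_R)\}.$$

This vector has norm at most $2(1-\varepsilon)^{(R-1)/2}+\varepsilon+\sqrt\varepsilon+o_P(1)$, and $\|x_2(g_R')\|=1+o_P(1)$. Taking $\varepsilon$ small and then $R$ large completes the proof. □

**Lemma 3** If $c_A,c_{A^\circ}>0$, there is $\eta>0$ such that w.h.p. the following holds. Every unit vector $x\in B\cup B^*$ within distance $\eta$ of $OA$ or $OA^\circ$ satisfies $\langle f,x\rangle\ge\eta$.

**Proof** By (10), (11) and the hypothesis, there is $\kappa>0$ such that $h_A$ and $h_{A^\circ}$ are at least $4\kappa$ on $\{(t,\sqrt{1-t^2}):0\le t\le1\}$.

Fix a unit vector $x\in B\cup B^*$. Then $O^\top x=te+\sqrt{1-t^2}\,U$, where $t\ge0$ and $U$ is uniform on the unit sphere of $e^\perp$. By concentration, the distances from $x$ to $OA$ and $OA^\circ$ both exceed $3\kappa$, except with probability $e^{-\kappa'p}$ for large $p$. The constant $\kappa'>0$ does not depend on $x$.

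Let $\mathcal X$ be the set of unit vectors in $B\cup B^*$ with $\langle f,x\rangle<\eta$. By (9), for every $a>0$,

$$E\sup_{x\in\mathcal X}\langle g,x\rangle\le2a\eta\sqrt{p/q}+\{E(|G|-a)_+^2\}^{1/2}.$$

This is as small as we wish if $a$ is large and $\eta\le\kappa$ is then small. By Sudakov's inequality, $\mathcal X$ then contains a $\kappa$-net of at most $e^{\kappa'p/2}$ points. A union bound shows that w.h.p. all of $\mathcal X$ is at distance at least $2\kappa$ from both cones. □

**Proof of Theorem 1** Let $T=I+\varepsilon ff^\top$, where $\varepsilon$ ranges over a sequence in $(0,1)$ tending to zero. For $C=B$ or $B^*$ we have $TC\subset C$ and $(TC)^*=T^{-1}C^*$. The maps $T/(1+\varepsilon)$ and $T^{-1}$ are contractions within $\varepsilon$ of $I$. Hence applying $T$ or $T^{-1}$ to a cone moves its set $K$ by at most $\varepsilon$.

Let $(A_1,C)$ be $(A,B)$ or $(A^\circ,B^*)$, and suppose that $c_A>0$. We claim that

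$$\Phi(A_1,TC)\ge1\quad\Rightarrow\quad OA_1^\circ\cap C^*=\{0\}\ \text{ w.h.p.} \tag{14}$$

The pair $(A_1,TC)$ satisfies the hypotheses of Lemma 2. So there is a unit vector $x=Tz$, with $z\in C$, such that $\operatorname{dist}(x,OA_1)=o_P(1)$. On the event of Lemma 3, any unit vector $w\in OA_1^\circ\cap C^*$ would give, once this distance is below $\eta$,

$$\operatorname{dist}(x,OA_1)\ge\langle w,x\rangle\ge\varepsilon\langle f,z\rangle\langle f,w\rangle=\frac{\varepsilon\langle f,x\rangle\langle f,w\rangle}{1+\varepsilon}\ge\frac{\varepsilon\eta^2}{1+\varepsilon}.$$

This proves (14).

Suppose $\Phi(A^\circ,B^*)<1$. Then $c_A>0$, since otherwise $(1,0)$ would belong to both $K_{A^\circ}$ and $K_{B^*}$. By upper semicontinuity, $\Phi(A^\circ,(TB)^*)<1$ for small $\varepsilon$. Lemma 1 gives $\Phi(A,TB)\ge1$. By (14) and (8), $P(\mathcal E)\to1$.

Suppose $\Phi(A^\circ,B^*)>1$. The common range of $c$ is $[0,c_{A^\circ}]$, which has positive length, so lower semicontinuity applies.

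We may assume $c_A>0$. Otherwise, add to $A$ one more unit generator, orthogonal to the others, whose inner product with $e$ is a small constant $\kappa>0$. This enlarges $A$ and adds $\kappa^2s_+^2$ to $h_A^2$. It preserves (11), $c_{A^\circ}>0$ and $\Phi>1$.

Now $\Phi(A^\circ,TB^*)>1$ for small $\varepsilon$. By (14), $OA\cap B=\{0\}$ w.h.p., and (8) gives $P(\mathcal E)\to0$. This half of the proof does not use $\zeta_k>0$. □

**Proof of Theorem 2** We work with deterministic $A$, along a subsequence on which all limits exist. By the preceding proof, it suffices to show that $\Phi(A^\circ,B^*)>1$. Write $\psi=\psi(\rho)$ and

$$\Delta_A=\sup_s\{h_A(s,1)^2-s^2\}.$$

By (10), $\omega_{A^\circ}(0)^2=1-\Delta_A$.

The highest point of $K_{B^*}$ is $\nabla h_{B^*}(0,1)=(c_0,\sqrt\psi)$, where $c_0\sqrt\psi=\lim\langle E\,\Pi_{B^*}g,e\rangle$. The cone $B^*$ is invariant under permutations of $S$ and sign changes outside $S$. Hence $E\,\Pi_{B^*}g$ is a multiple of $f$, of norm at most $\sqrt\psi+o(1)$. It follows that $0\le c_0\le\chi$.

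The function $\omega_{A^\circ}$ is concave and nonnegative on $[0,\sqrt{1-\delta}]$. So if $\chi\le\sqrt{1-\delta}$,

$$\Phi(A^\circ,B^*)\ge(1-\Delta_A)\Big(1-\frac\chi{\sqrt{1-\delta}}\Big)^2+\psi\ge1+\psi-\Delta_A-\frac{2\chi}{\sqrt{1-\delta}}. \tag{15}$$

The hypothesis of the theorem implies this condition on $\chi$, because $\psi<1$.

The function $x\mapsto E(\sqrt x+G)_+^2$ has derivative $E(1+G/\sqrt x)_+$, which is decreasing, so the function is concave. Jensen's inequality and $\|m\|^2\to\delta$ give $h_A(s,1)^2\le\delta E(|s|+G)_+^2$. Thus $\Delta_A\le\bar\Delta(\delta)$, and (15) gives $\Phi>1$.

For (6), take $s=0$ for the lower bound. For the upper bound, use $E(s+G)_+^2\le E(s+G_+)^2=s^2+s\sqrt{2/\pi}+1/2$ and maximize over $s$. □

**Proof of Theorem 3** We first show that

$$h_A(s,\tau)^2=\delta(s^2+\tau^2)\,\bar H\Big(\frac s{\sqrt{s^2+\tau^2}}\Big). \tag{16}$$

Write $X=U\Sigma V^\top$, where $\Sigma$ is $n\times n$ and diagonal, $U$ and $V$ are uniformly distributed, and the three factors are independent. Put $\mu=V^\top e$ and $Z^0=(z(Y_i))_{i\le n}$. Then $m_k=\mu_k\operatorname{sign}((U^\top Z^0)_k)$.

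Decompose $Z^0=\hat rXe+Z^\perp$ with $Z^\perp\perp Xe$. By the law of large numbers, $\hat r\to r$ and $\|Z^\perp\|^2/n\to1-r^2$. Given $(\Sigma,V,Xe,Y)$, the matrix $U$ is uniform subject to $U\Sigma\mu=Xe$. Hence $U^\top Z^0$ equals $\hat r\Sigma\mu$ plus a uniform vector of length $\|Z^\perp\|$ orthogonal to $\Sigma\mu$. In particular, w.h.p. no $\zeta_k$ vanishes.

Represent the two uniform vectors by Gaussian vectors. The empirical law of $(\sqrt p\,\mu_k,(U^\top Z^0)_k)$ then converges in probability, with its second moments, to the law of

$$(G_1,G_*),\qquad G_*=r\sqrt d\,G_1+\sqrt{1-r^2}\,G_2,$$

where $G_1,G_2$ are standard normal and $d,G,G_1,G_2$ are independent. The variable $G_*$ has no atom at zero. By the symmetry of $G$,

$$h_A(s,\tau)^2=\delta\,E\big[(sG_1+\tau G)^2\,1\{(sG_1+\tau G)G_*>0\}\big].$$

For standard jointly normal variables $G',G''$ with correlation $t=\cos\theta$, polar coordinates give

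$$E[G'^2\,1\{G'G''>0\}]=\frac2\pi\int_{\theta-\pi/2}^{\pi/2}\cos^2x\,dx=H(t).$$

Conditioning on $d$ proves (16). The limit (3) exists along subsequences, so Theorem 1 applies.

Since $H'(t)=(2/\pi)\sqrt{1-t^2}$, the function $\bar H$ is nondecreasing on $[-1,1]$ and concave on $[0,1]$, with $\bar H(0)=1/2$ and $\bar H\le1$. Hence $\Delta_A=\Delta$. This gives $\delta/2\le\Delta\le\bar\Delta(\delta)$, and (ii) follows from (15).

For the remaining parts, let $(c,u)\in K_{A^\circ}$ with $c,u\ge0$ and $\ell=\sqrt{c^2+u^2}>0$. Evaluating the support function at $(c,u)/\ell$ gives

$$\ell^2\le1-\delta\bar H(c/\ell). \tag{17}$$

(i) Let $s_*$ attain the maximum in (7), and put $t_*=s_*/\sqrt{1+s_*^2}$. Then $1-\Delta=(1+s_*^2)\{1-\delta\bar H(t_*)\}$. If $c\ge s_*u$, then $c/\ell\ge t_*$, and (17) gives $\ell^2\le1-\Delta$. If $c<s_*u$, then

$$\ell\le u+c^2/u\le u+s_*c\le h_{A^\circ}(s_*,1)=\sqrt{1-\Delta}.$$

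Every $(c,u')\in K_{B^*}$ has $c\ge0$ and $u'^2\le\psi$. Therefore $\Phi\le1-\Delta+\psi<1$.

(iii) By (10) and (16), $K_{A^\circ}$ contains the disc of radius $\ell_0=\{1-\delta\bar H(1)\}^{1/2}$. The set $K_{B^*}$ contains $\ell_0(c_0,\sqrt\psi)$. Hence $\Phi\ge\ell_0^2(1+\psi)>1$.

(iv) In (3), take $a=\sqrt{2\log(1/\rho)}$ and $s=-a\sqrt\rho$. Since $E(|G|-a)_+^2\le\exp(-a^2/2)=\rho$, we get $D_2(s)\le3\rho/2$. Therefore, for $0\le c\le1$,

$$\omega_{B^*}(c)^2\le\rho\big(\sqrt{3/2}+ac\big)^2\le\frac{1+c}2\,\rho\big(\sqrt{3/2}+a\big)^2.$$

By convexity, it is enough to check the second inequality at $c=0$ and $c=1$, and there it holds for $\rho\le1/2$. By (17) and the concavity of $\bar H$,

$$c^2+\omega_{A^\circ}(c)^2\le1-\delta\bar H(c)\le1-\frac{1+c}2\,\delta\bar H(1).$$

Adding the two bounds gives $\Phi<1$. □

**Proof of Theorem 4** We bound the threshold from below and the selected true coordinates from above.

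We use the following inequality [18]. Suppose a class of sets has VC dimension $\nu\le p$, and let $P_p$ be the empirical measure of $p$ independent draws from $P$. Then, except with probability $4(2\mathrm ep/\nu)^\nu\exp(-p\eta^2/4)$, every set in the class satisfies $P_p\ge P-\eta\sqrt P$.

Apply this to the columns of $X$ and the half-spaces of $\mathbb R^n$, with $\nu=n+1$ and $\eta^2=5\delta\log(2\mathrm e/\delta)$. For small $\rho$, define $t>0$ by $P(G>t)=2L\rho+4\eta^2$. Then $t\sim\sqrt{2\log(1/\rho)}$ as $\rho\to0$.

W.h.p., for every unit vector $y$, at least $(L\rho+2\eta^2)p>Lq$ coordinates of $X^\top y$ exceed $t$. Every unit vector $x\in A$ has the form $X^\top y/\|X^\top y\|$. So any threshold that keeps at most $Lq$ coordinates of $x$ is at least

$$\frac t{\|X\|}=\frac{t+o_P(1)}{(1+\sqrt\delta)\sqrt p}. \tag{18}$$

Next, consider the unit vectors $w$ that equal $\pm k^{-1/2}$ on $k$ coordinates of $S$ and vanish elsewhere, for $1\le k\le q$. There are fewer than $3^q$ of them. By sublinearity,

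$$\|\Pi_{OA}w\|\le|\langle w,e\rangle|\,\|m\|+\|\Pi_AU_w\|,$$

where $U_w$ is uniform on the unit sphere of $e^\perp$. The last term has mean $\sqrt{\delta/2}+o(1)$. It exceeds its mean by $\sqrt{3\rho}$ with probability at most $\exp\{-(3/2-o(1))q\}$. Also $|\langle w,e\rangle|\le\langle e,f\rangle\sqrt{q/k}$.

Since $\log3<3/2$, a union bound applies. Put $\theta=k/q$. For the original random cone $A$, uniformly over these $w$,

$$\sqrt\theta\,\|\Pi_Aw\|\le\chi\sqrt\delta+\sqrt{\theta\delta/2}+\sqrt{3\rho}+o_P(1). \tag{19}$$

Now suppose that $\tilde\beta^{\Lambda,a}$ selects at most $Lq$ variables, of which $k\ge1$ lie in $S$. Put $x=\hat\beta^\Lambda/\|\hat\beta^\Lambda\|$, and let $w$ carry the signs of $x$ on those $k$ coordinates. Then $\sqrt k\,t/\|X\|\le\langle w,x\rangle\le\|\Pi_Aw\|$. By (18) and (19),

$$\frac{t\sqrt\rho}{1+\sqrt\delta}\,\theta\le\chi\sqrt\delta+\sqrt{\theta\delta/2}+\sqrt{3\rho}+o_P(1).$$

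Divide by $\sqrt{2\rho\log(1/\rho)}$. If $\rho$ is small enough in terms of $\gamma,L,\varepsilon$, we obtain w.h.p.

$$\theta\le\chi\sqrt{\gamma/2}+\sqrt{\theta\gamma/4}+\varepsilon/2.$$

Since $\sqrt{\theta\gamma/4}\le\theta/2+\gamma/8$, it follows that $\theta\le\gamma/4+\chi\sqrt{2\gamma}+\varepsilon$. □
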